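# Minimax Rates for Shared Edges of Many Gaussian Graphical Models with Additional Knowledge and a Fixed Sample Size per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the edges shared by $K$ zero-mean Gaussian graphical models with bounded spectra. Each task supplies a fixed number $n$ of samples, and a known graph $G$ lists the off-diagonal entries where tasks may differ. The rate stated for JEEK (Wang, Sekhon and Qi, 2018) depends on the sample sizes only through $n_{tot}=nK$. We determine how close any estimator can come to such a rate.

For every fixed $G$, the minimax error of a shared entry lies between constant multiples of $1/(\sqrt K\,\varepsilon(c\log K))$ and $1/(\sqrt K\,\varepsilon(3\log K))$. Here $\varepsilon(D)$ is the error of completing that entry of a Gaussian Gram matrix by a degree-$D$ polynomial in the diagonal and the entries on $G$.

Let $t$ be the vertex connectivity of the pair in $G$. If $G$ is chordal or $n=1$, the exact rate is $K^{-1/2}(\log K)^{(t-n+1)_+/4}$. For $n=2$, this exponent is correct on every graph when $t\le5$, but for larger $t$ it can saturate at $1$. For a band of fixed width $t$, boundedly many shared edges and $\log p$ at most a small power of $K$, the entrywise rate over $p$ variables is exactly $\sqrt{\log p/K}\,(\log K)^{(t-n+1)_+/4}$.

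## 1. Introduction

Neuroimaging and genomic collections often grow by adding subjects or cell contexts, while the number of measurements per context stays small. Such data say little about any one context. They may still say a great deal about the dependencies common to all contexts, especially if domain knowledge indicates where the contexts differ.

Earlier work on this question falls into three groups.

1. Joint estimators of sparse Gaussian graphical models (sGGMs) split each precision matrix into a shared and an individual part. JEEK (Wang et al., 2018) adds knowledge about hubs, groups and distances, and states a rate governed by $\log(Kp)/n_{tot}$.
2. Minimax analyses of this split, such as Zhao, Ma and Kolar (2024), let each task's sample size grow.
3. Work on incidental parameters removes task-specific effects by conditioning or by orthogonalized scores.

One question remains. With $n$ fixed, an individual entry cannot improve as $K$ grows, but a shared entry might attain the pooled rate. Conditioning attains that rate when it leaves some information about the entry. When the knowledge graph is well connected it can leave none, and then it does not tell us the rate.

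This paper makes the following contributions, all for fixed $n$ and bounded spectra.

- **A general law:** For every fixed knowledge graph, we bound the minimax error above and below by the reciprocal of a polynomial completion error at degrees of order $\log K$ (Theorem 4.1).
- **Exact rates:** We evaluate the law for chordal graphs with any $n$, and for all graphs with $n=1$ (Theorem 4.2).
- **Saturation:** For $n=2$, we find the smallest and largest exponent possible at each connectivity. They first differ at connectivity six (Theorem 4.3).
- **High dimensions:** For banded knowledge and boundedly many shared edges, we find the exact dependence on $p$ and $K$ when $\log p$ is at most a small power of $K$. If $n\le t$ and $p=K$, JEEK's stated rate is unattainable even on shared entries (Theorem 4.4).

Proofs are in the appendix, whose sections carry the prefix "S:".

*Notations:* $x_+=\max(x,0)$, and $\|\cdot\|_\infty$ is the largest absolute entry or value. Positive constants $c,C$ may change between lines. They never depend on $K$ or on the degree $D$, and they may depend on $p$ except in Theorem 4.4. The symbol $\asymp$ means equality up to such constants.

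## 2. Background

**Knowledge as a graph:** Task $i$ provides a matrix $X^{(i)}\in\mathbb R^{n\times p}$ with independent $N(0,(\Omega^{(i)})^{-1})$ rows. Tasks are independent. Fix $\kappa>1$ and a graph $G$ on $\{1,\dots,p\}$. We assume

$$\Omega^{(i)}=\Omega_S+\Omega_I^{(i)},\qquad \kappa^{-1}I\preceq\Omega^{(i)}\preceq\kappa I. \tag{2.1}$$

Each $\Omega_I^{(i)}$ is supported on the diagonal and the edges of $G$. The matrix $\Omega_S$ is supported on the remaining positions. In JEEK's terms, the knowledge is correct and rules out individual edges outside $G$.

**Minimax error:** Fix distinct nonadjacent nodes $u,v$, and put

$$R_K=\inf_{\hat\theta}\ \sup_{(2.1)}\ \big(\mathbb E(\hat\theta-\Omega_{S,uv})^2\big)^{1/2}.$$

Let $t$ be the smallest number of other nodes whose removal separates $u$ from $v$ in $G$. By Menger's theorem, $t$ is also the largest number of internally disjoint $u$–$v$ paths.

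**Sufficient statistics:** For one task, let $x_1,\dots,x_p\in\mathbb R^n$ be the columns of $X$. Put $S=X^\top X$ and $\tau=\operatorname{tr}S$. The vector $s\in\mathbb R^N$ lists the diagonal of $S$ and its entries on $G$. The vector $Y$ lists its entries on non-edges. The density of $X$ is

$$f_\Omega(X)=c_\Omega\,e^{-\eta\cdot s-\theta\cdot Y},$$

where $\theta$ lists the shared entries and $\eta$ is task-specific. With $b=p\kappa$, we have $|\eta\cdot s|\le b\tau$, $|\theta\cdot Y|\le b\tau$ and $|Y|\le\tau$.

Let $\mathcal M$ be the set of finite mixtures of admissible densities with a common $\theta$. Every $f\in\mathcal M$ has the form

$$f=m(s)e^{-\theta\cdot Y},\qquad ce^{-b\tau}\le m(s)\le Ce^{b\tau}.$$

## 3. Proposed Method

### 3.1 Completion Error

Let $\mathcal A_D$ be the functions of $X$ that are polynomials of degree at most $D$ in $s$. For $X$ with independent standard normal entries, define

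$$\varepsilon(D)=\min_{Q\in\mathcal A_D}\big(\mathbb E(Y_{uv}-Q)^2\big)^{1/2}.$$

This is a finite least-squares problem determined by $G,u,v$ and $n$. By scaling, the distance from $Y_{uv}$ to $\mathcal A_D$ in $L^2(e^{-\beta\tau}dX)$ equals $C_\beta\,\varepsilon(D)$.

A good approximation lets the individual edges imitate a shared edge. A large residual gives a statistic that detects the shared edge.

### 3.2 Estimating from the Residual

Let $\beta=15b$, and let $\langle\cdot,\cdot\rangle_\beta$ be the inner product of $L^2(e^{-\beta\tau}dX)$.

**Algorithm 1.**

1. Pair the tasks, dropping one if $K$ is odd. In each pair, an independent fair coin sends one task to the first half and the other to the second.
2. From the first half, fit a pilot $\tilde f=\tilde m(s)e^{-\tilde\theta\cdot Y}\in\mathcal M$ as in Section S:2.2.
3. Put $D=\lceil\log_2K\rceil$. Let $\psi$ be the residual of $Y_{uv}$ after projection onto $\mathcal A_{2D}$, scaled so that $\langle\psi,Y_{uv}\rangle_\beta=1$.
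4. Choose $P\in\mathcal A_D$ approximating $1/\tilde m$ as in Lemma C.
5. Output $\tilde\theta_{uv}$ minus the second-half average of $Z=\psi P\,e^{\tilde\theta\cdot Y-\beta\tau}$.

The algorithm serves to match the lower bound. We make no claim about its speed.

## 4. Theoretical Analysis

All statements concern model (2.1), with $n$ and $\kappa$ fixed and $K$ sufficiently large. Theorems 4.1–4.3 also fix $G$.

**Theorem 4.1.** *For every $G$, every $n\ge1$ and every nonadjacent pair $u,v$,*

$$\frac{c}{\sqrt K\,\varepsilon(c\log K)}\ \le\ R_K\ \le\ \frac{C}{\sqrt K\,\varepsilon(3\log K)}.$$

*Proof.* See Section S:2.

In particular, $\varepsilon(D)\asymp D^{-\lambda}$ gives $R_K\asymp K^{-1/2}(\log K)^\lambda$. We next compute $\lambda$.

**Theorem 4.2.** *For every $G$ and $n$,*

$$R_K\le CK^{-1/2}(\log K)^{(t-n+1)_+/4}.$$

*A matching lower bound holds if $G$ is chordal, if $n=1$, or if $t<n$.*

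*Proof.* See Section S:3.

With two samples per task, connectivity no longer determines the rate on every graph.

**Theorem 4.3.** *(a) Let $n=2$ and $t\ge2$. For every $G$,*

$$R_K\ge K^{-1/2}(\log K)^{\min(t-1,4)/4-o(1)}.$$

*(b) Let $G$ be the complete bipartite graph between $\{u,v\}$ and $t\ge2$ other nodes. If $n=2$, then*

$$R_K\le CK^{-1/2}(\log K)^{\min(t-1,4)/4}.$$

*If $n\ge3$, then $R_K\asymp K^{-1/2}$.*

*Proof.* See Section S:4.

The last theorem lets the dimension grow.

**Theorem 4.4.** *Fix $t,k_s\ge1$. Let $G$ join $j$ and $l$ when $0<|j-l|\le t$. Suppose $\Omega_S$ has at most $k_s$ nonzero entries above the diagonal, $p\ge2t+4$, and $\log p\le K^{1/(4k_s+8)}$. Then*

$$\inf_{\hat\Omega_S}\sup\ \mathbb E\|\hat\Omega_S-\Omega_S\|_\infty\ \asymp\ \sqrt{\frac{\log p}{K}}\,(\log K)^{(t-n+1)_+/4}.$$

*The constants depend only on $n,t,k_s,\kappa$. The lower bound also holds with probability bounded away from zero.*

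*Proof.* See Section S:5.

**Consequence for JEEK:** With unit weights, the main theorem of Wang et al. (2018) and the tuning in its corollary assert an entrywise error of order $\sqrt{\log(Kp)/n_{tot}}$. In the setting of Theorem 4.4 there are two cases.

- If $n>t$, this order is attainable on the shared entries, and $\log(Kp)$ can be replaced by $\log p$.
- If $n\le t$ and $p=K$, every estimator misses it by a factor of order at least $(\log K)^{(t-n+1)/4}$.

The hard instances are block diagonal, with blocks of size at most $t+2$ that are close to the identity. They therefore satisfy that paper's sparsity and operator-norm conditions on both $\Sigma$ and $\Omega$.

## 5. Connecting to Relevant Studies

| Study | Samples per task | Type of guarantee |
|---|---|---|
| JEEK (Wang et al., 2018) | No minimum stated | Stated upper bound in $n_{tot}$ |
| Trans-Glasso (Zhao et al., 2024) | At least of order $\log(Kp)$ | Frobenius upper and lower bounds |
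| Bonhomme, Jochmans and Weidner (2024) | Growing | Pooled-rate inference |
| This paper | Fixed | Minimax error as a function of $G$ |

**Incidental parameters:** Model (2.1) is a problem of Neyman and Scott (1948). Conditional likelihood (Andersen, 1970; Lindsay, 1983) uses the variation of $Y$ given $s$. Ishwaran (1999) studies zero information in exponential-family mixtures.

Our $\psi$ is a projected score in the sense of Small and McLeish (1989) and Waterman and Lindsay (1996). Bonhomme et al. (2024) combine such scores with sample splitting. Here their order grows like $\log K$ while $n$ stays fixed, and their variance is matched by a lower bound. Graham and Powell (2012) also extract information from nearly singular designs.

**Polynomial methods:** Duality between approximation and testing is standard in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). There a small approximation error helps the statistician. Here it hurts. Quarter powers of a logarithm also occur in estimating normal mixture densities (Kim, 2014), and our band-limited kernels are the usual ones for that problem.

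**Completion and rigidity:** Whether $s$ determines $Y_{uv}$ is a low-rank completion question (Singer and Cucuringu, 2010). Rigidity also governs the existence of the single-task maximum likelihood estimator (Gross and Sullivant, 2018; Bernstein et al., 2024). The rate here depends on how fast *polynomials* can perform the completion.

## 6. Case Studies

We report no experiments. The table applies Theorems 4.2 and 4.3 to the kinds of knowledge considered by JEEK. It gives $\lambda$ in $R_K=K^{-1/2}(\log K)^{\lambda+o(1)}$. The first three graphs are chordal, so their rates hold up to constants.

| Where tasks may differ | Shared pair | $\lambda$ |
|---|---|---|
| All edges touching $t$ perturbed hubs | Two non-hubs | $(t-n+1)_+/4$ |
| Within two groups overlapping in $t$ nodes | One from each group, outside the overlap | $(t-n+1)_+/4$ |
| Within distance $t$ on a line | Any more distant pair | $(t-n+1)_+/4$ |
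| Between two hubs and $t\ge2$ other nodes | The two hubs | $t/4$ if $n=1$; $\min(t-1,4)/4$ if $n=2$; $0$ if $n\ge3$ |

## 7. Conclusions

With a fixed sample size per task, the cost of pooling a shared edge is the reciprocal of a polynomial completion error. We evaluated this cost for chordal knowledge and for one sample per task, and found its extreme exponents for two samples. We do not have a combinatorial formula for general graphs when $n\ge2$. Theorem 4.3 shows that such a formula must involve more than connectivity.

# Appendix

## S:1 Useful Lemmas

Here $D\ge2$ is an integer, and expectations refer to standard normal $X$. Fix a smooth even function $J:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Write $H_\alpha$ for the orthonormal Hermite polynomials.

**Lemma A.** *If a polynomial $Q(X)$ of degree at most $2D$ satisfies $|Q|\le B$ on $\{\tau\le64D\}$, then $|Q|\le Be^{\tau/16}$ everywhere.*

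*Proof.* Apply Chebyshev's growth bound on each line through the origin. For $\tau>64D$ it gives $|Q|\le B(\tau/(16D))^D\le Be^{\tau/16}$. ∎

For each vertex and each edge $e$ of $G$, introduce a separate copy $z^e=(z^e_j)_{j\in e}$ of its vectors in $\mathbb R^n$. Call $F(z)$ *invariant* if it is unchanged when an orthogonal map is applied to any one copy. Let $z(X)$ be the point with $z^e_j=x_j$. Then $|z(X)|^2\le p\tau$.

**Lemma B.** *If $F$ is invariant and its derivatives of order at most $k$ are bounded by $B$, then some $Q\in\mathcal A_D$ satisfies*

$$|F(z(X))-Q(X)|\le C_kBD^{-k/2}e^{\tau/8}.$$

*Proof.* Jackson's theorem approximates a $C^k$ function $g$ on the unit cube within $C_k\|g\|_{C^k}D^{-k}$ by a polynomial of degree $2D$ (Timan, 1963). After rescaling, it approximates $F$ within $C_kBD^{-k/2}$ on the cube of half-width $8\sqrt D$.

Average this polynomial over the orthogonal groups. The error bound persists where every $|z^e|\le8\sqrt D$. By the first fundamental theorem of invariant theory, the average is a polynomial of degree at most $D$ in inner products within copies. Substituting $z(X)$ gives $Q\in\mathcal A_D$ and proves the claim for $\tau\le64D$.

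For larger $\tau$, Lemma A gives $|F|+|Q|\le C_kBe^{-4D}e^{\tau/8}$. ∎

**Lemma C.** *Fix $M>0$. For each $me^{-\theta\cdot Y}\in\mathcal M$, some $P\in\mathcal A_D$ satisfies*

$$|Pm-1|\le C_MD^{-M}e^{2b\tau},\qquad |P|\le C_Me^{3b\tau}.$$

*Proof.* Let $s(z)$ read each coordinate of $s$ from its own copy. Put $R=2pM\log D$ and $F(z)=J(|z|^2/R)/m(s(z))$.

The function $m$ is a positive mixture of exponentials with bounded coefficients, so $|\partial^\alpha m|\le C_\alpha m$. Also $1/m\le Ce^{CR}$ on the support of $F$. Hence $\|F\|_{C^k}\le C_k(1+R)^{k/2}D^{C_0}$, with $C_0$ independent of $k$.

For large $k$, Lemma B gives $P$ with $|P-F|\le CD^{-M}e^{\tau/8}$. Moreover,

$$|Fm-1|\le\mathbf 1\{\tau>M\log D\}\le D^{-M}e^\tau.$$

Both claims follow from the bounds on $m$. ∎

The coordinates of $s$ may satisfy algebraic relations, so small coefficients require an argument.

**Lemma D.** *If $Q\in\mathcal A_D$ and $\mathbb EQ^2\le1$, then $Q=\sum_{|\alpha|\le D}c_\alpha s^\alpha$ with $\sum|c_\alpha|D^{|\alpha|}\le C^D$.*

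*Proof.* We have $\sqrt{k!}\,H_k(z)=\mathbb E(z+i\xi)^k$ for standard normal $\xi$. For complex $|z|\le\sqrt D$ and $k\le2D$, this gives

$$|H_k(z)|\le(9D)^{k/2}/\sqrt{k!}\le e^{9D/2}.$$

Expanding $Q$ in Hermite polynomials shows that $|Q(X)|\le C^D$ for complex $X$ with entries of modulus at most $\sqrt D$.

Let $Q_k$ be the part of $Q$ of degree $k$ in $s$. Cauchy's estimate for $\zeta\mapsto Q(\zeta X)$ gives $|Q_k|\le C^DD^{-k}$ on $E=\{s(X):X\text{ real},\ \tau\le1\}$.

Let $\mathcal V\subseteq\mathbb C^N$ be the Zariski closure of the range of $s$. It is an irreducible algebraic cone. The generic rank of $ds$ is attained at real points, so $E$ contains a totally real analytic submanifold of the regular locus, of dimension $\dim_{\mathbb C}\mathcal V$. Thus $E$ is not pluripolar in $\mathcal V$. We use two known facts.

1. For such $E$ and every compact $E'\subset\mathcal V$, all polynomials satisfy $\sup_{E'}|q|\le C^{\deg q}\sup_E|q|$ (Sadullaev, 1983).
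2. There is a compact $E'\subset\mathcal V$ such that every holomorphic function on $\mathcal V$ bounded by $1$ on $E'$ has an entire extension bounded by $C$ on the unit polydisc. This is Cartan's extension theorem with the open mapping theorem (Gunning and Rossi, 1965).

So $Q_k|_{\mathcal V}$ has an extension bounded by $C^DD^{-k}$ on the polydisc. Since $\mathcal V$ is a cone, the degree-$k$ Taylor part of that extension also represents $Q_k$. Cauchy's estimates bound each of its coefficients by $C^DD^{-k}$. Summing over at most $(D+1)^N$ monomials finishes the proof. ∎

**Lemma E.** *For every $G$, $\varepsilon(D)\ge cD^{-(t-n+1)_+/4}$.*

*Proof.* Partition the nodes into $U\ni u$, $T$ and $V\ni v$, with $|T|=t$ and no edge between $U$ and $V$.

If $t<n$, choose a unit vector $a=a(X_T)$ orthogonal to the columns of $X_T$. Reflect every column of $X_U$ across $a^\perp$. This preserves $s$ and the law of $X$. It changes $Y_{uv}$ by $-2(a^\top x_u)(a^\top x_v)$, which has $L^2$ norm $2$. Hence $\varepsilon(D)\ge1$.

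Now let $t\ge n$. On $\mathbb R^t$, the kernel $\mathcal K=\sum_{|\alpha|\le2D}H_\alpha(0)H_\alpha$ reproduces the value at zero of any polynomial of degree at most $2D$. With $da$ the uniform probability measure on the unit sphere of $\mathbb R^n$, put

$$\psi_0=\int\mathcal K(X_T^\top a)\,(a^\top x_u)(a^\top x_v)\,da.$$

Let $y$ be the first row of $X$. For $F\in\mathcal A_D$ or $F=Y_{uv}$, rotation invariance gives

$$\mathbb E[\psi_0F]=\mathbb E[y_uy_vF\mid y_T=0].$$

For $F\in\mathcal A_D$ this is zero, because $y_U\mapsto-y_U$ preserves $s$ when $y_T=0$. For $F=Y_{uv}$ it is one. Thus $\varepsilon(D)^2\,\mathbb E\psi_0^2\ge1$.

By Mehler's formula, $c_j=\sum_{|\alpha|=2j}H_\alpha(0)^2$ is the coefficient of $z^j$ in $(1-z)^{-t/2}$. Hermite orthogonality then gives

$$\mathbb E\psi_0^2=\sum_{j=0}^Dc_j\iint(a^\top a')^{2j+2}\,da\,da'\le C\sum_{j=0}^D(j+1)^{t/2-1-(n-1)/2}\le CD^{(t-n+1)/2}.\qquad∎$$

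## S:2 Proof of Theorem 4.1

### S:2.1 Lower Bound

Let $w=f_I$. Choose $\rho\in(0,1)$ so small that, whenever $\|a\|_\infty\le\rho$ and $0\le\vartheta\le\rho$:

- $we^{a\cdot s+\vartheta Y_{uv}}$ is proportional to an admissible density;
- $|a\cdot s|+\vartheta|Y_{uv}|\le\tau/8$.

That density has $\Omega_{S,uv}=-\vartheta$ and no other shared edge. For a signed measure $\mu$ on $[-\rho,\rho]^N$, write $\hat\mu(s)=\int e^{a\cdot s}d\mu(a)$.

Let $Q\in\mathcal A_D$ be the best approximation to $Y_{uv}$ for the weight $e^{-\tau/4}$. Then $\mathbb EQ^2\le C$. Put $h=\rho/D$, and let $\phi$ be the law of a sum of $D$ independent uniform points of $[-h,h]^N$. Then

$$\hat\phi(s)=\prod_e\left(\frac{\sinh(hs_e)}{hs_e}\right)^D\ge1.$$

Multiplying one factor by $s_e$ turns it into $\sinh(hs_e)/h$. This is the transform of a signed measure on $\{\pm h\}$ with total variation $1/h$. By Lemma D, there is therefore a signed measure $\nu$ on $[-\rho,\rho]^N$ with

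$$\hat\nu=Q\hat\phi,\qquad\|\nu\|_{TV}\le C^D.$$

Take $D=\lfloor c\log K\rfloor$ with $c$ small enough that $\|\nu\|_{TV}\le K^{1/8}$. Write $\nu=\nu^+-\nu^-$. For $0<\vartheta\le\min(\rho,K^{-1/8})$, define

$$q_0=w(\hat\phi+\vartheta\hat\nu^+),\qquad q_1=we^{\vartheta Y_{uv}}(\hat\phi+\vartheta\hat\nu^-).$$

Their integrals lie between two positive constants. Their normalizations $\bar q_0,\bar q_1$ are mixtures of admissible densities, with shared entry $0$ and $-\vartheta$ respectively. We have

$$\frac{q_1-q_0}{w}=\vartheta(Y_{uv}-Q)\hat\phi+(e^{\vartheta Y_{uv}}-1-\vartheta Y_{uv})\hat\phi+\vartheta(e^{\vartheta Y_{uv}}-1)\hat\nu^-.$$

The right side is at most $e^{\tau/8}\big(\vartheta|Y_{uv}-Q|+\vartheta^2\tau^2+\vartheta^2\tau K^{1/8}\big)$ in absolute value. Since $q_0\ge w$,

$$\chi^2(\bar q_1\|\bar q_0)\le C\operatorname{Var}_{\bar q_0}(q_1/q_0)\le C\int\frac{(q_1-q_0)^2}{q_0}\le C\big(\vartheta^2\varepsilon(D)^2+\vartheta^4K^{1/4}\big).\tag{S.1}$$

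Set $\vartheta=c_1/(\sqrt K\varepsilon(D))$. Lemma E shows that this choice is allowed and that the last term of (S.1) is $o(1/K)$.

Draw the $K$ individual parts independently from the relevant mixing law. For small $c_1$, the two joint laws of the data have Kullback–Leibler divergence at most $1/2$. Le Cam's two-point bound gives $R_K\ge c\vartheta$. ∎

### S:2.2 Upper Bound

**The pilot.** Let $\mathcal H$ be a Sobolev space on $\mathbb R^{np}$ of order greater than $np/2+2$. Its norm controls the supremum of all derivatives up to order two. The set $\mathcal M$ is totally bounded in $\mathcal H$, since it lies in the convex hull of a compact set.

Let $\hat f$ be the first-half kernel density estimate whose kernel has Fourier transform $\mathbf 1\{|\xi|^2\le4\kappa\log K\}$. Let $\tilde f$ be the nearest point to $\hat f$ in a finite $1/K$-net of $\mathcal M$.

Let $\bar f$ and $f_2=m_2e^{-\theta\cdot Y}$ be the average true densities of all retained tasks and of the second half. Each admissible characteristic function is bounded by $e^{-|\xi|^2/(2\kappa)}$, so $\|\mathbb E\hat f-\bar f\|_{\mathcal H}\le C/K$. Also $\mathbb Ef_2=\bar f$.

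Both $\hat f$ and $f_2$ average $\lfloor K/2\rfloor$ independent elements of $\mathcal H$, each of norm at most $CD^M$ for a fixed $M$. Their deviations from their means therefore have $L^4$ norm at most $CD^M/\sqrt K$.

For every $f\in\mathcal M$ and every non-edge $jl$,

$$\theta_{jl}=-\partial_{X_{1j}}\partial_{X_{1l}}f(0)/f(0),\qquad f(0)\ge c.$$

Put $\delta=\tilde\theta-\theta$ and $\zeta=|\delta|+\|f_2-\tilde f\|_\infty$. The preceding bounds give

$$(\mathbb E\zeta^4)^{1/4}\le CD^M/\sqrt K.\tag{S.2}$$

We use this $M$ in Lemma C.

**The correction.** We have $\|\psi\|_\beta=C/\varepsilon(2D)$. Changing the sign of a column of $X$ is an isometry that preserves $\mathcal A_{2D}$. So $\psi$ transforms under these sign changes exactly as $Y_{uv}$ does, and it is orthogonal to every other coordinate of $Y$. Hence

$$\langle\psi,\delta\cdot Y\rangle_\beta=\delta_{uv}.$$

Condition on the coins and the first half. Admissible densities are bounded, and $Z^2\le C\psi^2e^{(8b-2\beta)\tau}$. The second-half average of $Z$ thus has variance at most $C\|\psi\|_\beta^2/K$. Its mean is

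$$\langle\psi,Pm_2\rangle_\beta+\big\langle\psi,\ Pf_2e^{\tilde\theta\cdot Y}(1-e^{-\delta\cdot Y})\big\rangle_\beta.\tag{S.3}$$

The degree-$D$ Taylor polynomial of $m_2$ has error at most $C2^{-D}e^{2b\tau}$. Its product with $P$ lies in $\mathcal A_{2D}$, which is orthogonal to $\psi$. So the first term of (S.3) is $O(\|\psi\|_\beta/K)$.

For the second term, Lemma C gives

$$Pf_2e^{\tilde\theta\cdot Y}=P\tilde m+Pe^{\tilde\theta\cdot Y}(f_2-\tilde f)=1+O\big((D^{-M}+\zeta)e^{4b\tau}\big).$$

Also $|1-e^{-\delta\cdot Y}|\le\zeta\tau e^{2b\tau}$ and $|1-e^{-\delta\cdot Y}-\delta\cdot Y|\le\zeta^2\tau^2e^{2b\tau}$. Since $\|e^{7b\tau}\|_\beta<\infty$, the second term equals

$$\delta_{uv}+O\big(\|\psi\|_\beta\,\zeta(D^{-M}+\zeta)\big).$$

By (S.2), Algorithm 1 has root mean squared error at most $C\|\psi\|_\beta/\sqrt K$. Finally, $2D\le3\log K$ for large $K$, and $\varepsilon$ is nonincreasing. ∎

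## S:3 Proof of Theorem 4.2

Lemma E and Theorem 4.1 give the upper bound. If $t<n$, the lower bound follows from $\varepsilon(D)\le\sqrt n$. For $t\ge n$, it suffices to prove $\varepsilon(D)^2\le CD^{-(t-n+1)/2}$ for large $D$.

Let $\ell=\lfloor D/(2pt)\rfloor$, and define a polynomial $r$ of degree $t(\ell-1)$ by

$$r(64D\sin^2\varphi)=\left(\frac{\sin\ell\varphi}{\ell\sin\varphi}\right)^{2t}.$$

Then $r(0)=1$. On $[0,64D]$,

$$0\le r(\lambda)\le\bar r(\lambda):=\min\{1,(C/(D\lambda))^t\}.$$

Both approximants below satisfy $|Q|\le64D$ on $\{\tau\le64D\}$. By Lemma A, the complement contributes only $O(D^2e^{-8D})$ to their squared error. We therefore work on that set.

**Chordal graphs.** In a clique tree of the component of $u$ and $v$, take the shortest path from a clique containing $u$ to one containing $v$. Each intersection of consecutive cliques avoids $u,v$ and separates them, so it has at least $t$ nodes.

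Choose a $t$-element subset $T_j$ of each intersection, for $j=1,\dots,k$, where $k\le p$. The sets $\{u\}\cup T_1$, $T_j\cup T_{j+1}$ and $T_k\cup\{v\}$ are cliques. With $W_j=X_{T_j}X_{T_j}^\top$, put

$$Q=x_u^\top(I-r(W_1))\cdots(I-r(W_k))\,x_v.$$

Since $1-r$ has no constant term, $Q$ is a linear combination of terms

$$S_{uT_1}S_{T_1T_1}^{a_1-1}S_{T_1T_2}\cdots S_{T_kT_k}^{a_k-1}S_{T_kv},\qquad1\le a_j\le\deg r.$$

Hence $Q\in\mathcal A_D$. Every $I-r(W_j)$ is a contraction, so

$$|Y_{uv}-Q|\le|x_u||x_v|\sum_j\bar r(\lambda_{\min}(W_j)).$$

The reciprocal of each diagonal entry of $W_j^{-1}$ is $\chi^2_{t-n+1}$. Using $\lambda_{\min}(W_j)^{-1}\le\operatorname{tr}W_j^{-1}$, we get

$$\mathbb P(\lambda_{\min}(W_j)\le x)\le Cx^{(t-n+1)/2}.$$

Integration gives $\mathbb E\,\bar r(\lambda_{\min}(W_j))^2\le CD^{-(t-n+1)/2}$. The matrices $W_j$ are independent of $(x_u,x_v)$, which proves the claim.

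**Arbitrary graphs with $n=1$.** Take $t$ internally disjoint $u$–$v$ paths $L$, with interiors $L^\circ$. Define $Q$ by

$$Y_{uv}-Q=x_ux_v\prod_L\Big[1-\prod_{j\in L^\circ}(1-r(x_j^2))\Big].$$

Every term of $Q$ is a polynomial in the $S_{jj}$ times a factor

$$x_ux_v\prod_{j\in L^\circ}x_j^2=\prod_{e\in L}S_e.$$

Thus $Q\in\mathcal A_D$. Each bracket lies between $0$ and $\sum_{j\in L^\circ}\bar r(x_j^2)$. These $t$ bounds are independent, and each has second moment $O(D^{-1/2})$. Hence $\varepsilon(D)^2\le CD^{-t/2}$. ∎

## S:4 Proof of Theorem 4.3

### S:4.1 Part (a)

In the plane, each edge determines an angle up to sign. A path therefore offers finitely many candidates for the angle between $x_u$ and $x_v$. We use one path to eliminate the false candidates of another.

**Construction.** Take $t$ internally disjoint paths, oriented from $u$ to $v$. Fix $\gamma\in(0,\frac14)$ and put $h=D^{-1/2+\gamma}$. We work with the copies $z^e$ of Lemma B.

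Let $\alpha^L$ list the signed angles of the edges of path $L$, and put

$$w_L=h\sum_{e\in L}\sum_{j\in e}|z_j^e|^{-1}.$$

For an ordered pair $\pi=(L,L')$ of distinct paths, let $w_\pi=w_L+w_{L'}$. For sign vectors $\sigma$ on the edges of $L$, define

$$g_{\pi,\sigma}=\prod_{\sigma'}\left[1-J\!\left(\frac{\sin\frac12(\sigma\cdot\alpha^L-\sigma'\cdot\alpha^{L'})}{w_\pi}\right)\right],\qquad\chi_{\pi,\sigma}=\tfrac12J(w_\pi)\prod_{\bar\sigma\ne\pm\sigma}g_{\pi,\bar\sigma},$$

where $\sigma'$ ranges over sign vectors on $L'$. Reading $z_u,z_v$ from the end edges of $L$, set

$$\chi_\pi=\sum_\sigma\chi_{\pi,\sigma},\qquad F_\pi=|z_u||z_v|\sum_\sigma\chi_{\pi,\sigma}\cos(\sigma\cdot\alpha^L).$$

Both functions vanish when $w_\pi\ge1$, so they extend smoothly to zero vectors. They are invariant, because reflecting a copy only permutes sign vectors. Order the pairs arbitrarily, and put

$$F=J(h^2|z|^2)\sum_\pi F_\pi\prod_{\pi'<\pi}(1-\chi_{\pi'}).$$

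**Approximation by polynomials.** Where $w_\pi\le1$, all vectors in the two paths have length at least $h$. There, derivatives of order $k\ge1$ of the angles and of $w_\pi$ are $O(w_\pi h^{-k})$. It follows that $\|F\|_{C^k}\le C_kh^{-k-2}$. For large $k$, Lemma B puts $F(z(X))$ within $O(D^{-2})$ of $\mathcal A_D$ in $L^2$.

**Accuracy.** At $z=z(X)$, the angles along every path have the same sum modulo $2\pi$. So $g_{\pi,\sigma}=0$ for the two constant sign vectors, and $\chi_{\pi,\sigma}=0$ for every nonconstant $\sigma$. Consequently $0\le\chi_\pi\le1$ and $F_\pi=\chi_\pi Y_{uv}$.

In particular $|F|\le|Y_{uv}|$. Outside the event $p\tau>h^{-2}/2$, whose contribution is smaller than any power of $1/D$,

$$Y_{uv}-F=Y_{uv}\prod_\pi(1-\chi_\pi).$$

Condition on all lengths, and let $L'$ minimize $w_{L'}$. Condition also on all vectors of $L'$.

For any other path $L$ and nonconstant $\sigma$, the angle $\sigma\cdot\alpha^L$ is uniform on the circle. Indeed, it contains the angle of some interior vertex with coefficient $\pm2$. A union bound gives

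$$\mathbb P(\chi_{(L,L')}\ne1)\le C\min(1,w_L).$$

These $t-1$ events are conditionally independent. The product $\prod_\pi(1-\chi_\pi)$ vanishes unless all of them occur.

Sum over the possible $L'$ and integrate the interior lengths, using $\mathbb E|x_j|^{-1}<\infty$. For $0<a<\min(t-1,4)$, we obtain

$$\mathbb E(Y_{uv}-F)^2\le Ch^a\,\mathbb E\Big[|x_u|^2|x_v|^2\big(1+|x_u|^{-1}+|x_v|^{-1}\big)^a\Big]\le Ch^a.$$

The last expectation is finite because $a<4$. Letting $a\uparrow\min(t-1,4)$ and $\gamma\downarrow0$ gives $\varepsilon(D)\le D^{-\min(t-1,4)/4+o(1)}$. Apply Theorem 4.1. ∎

### S:4.2 Part (b)

**Two samples.** In view of Theorems 4.1 and 4.2, it suffices to prove $\varepsilon(D)\ge c/D$.

Let $e=x_v/|x_v|$. For the $t$ other nodes, write $x_j=a_je+b_je^\perp$. Define the square-integrable vector

$$\xi=\Big(\prod_jb_j^2\Big)\Big(e-e^\perp\sum_j\frac{a_j}{b_j}\Big)$$

and the functional

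$$\mathcal L(F)=\mathbb E\big[\xi^\top\nabla_{x_u}F\big|_{x_u=0}\big].$$

For $Q\in\mathcal A_D$, the gradient at $x_u=0$ is $\sum_lq_lx_l$, where each $q_l$ is even in every $b_j$. On the other hand,

$$\xi^\top x_l=-\Big(\prod_jb_j^2\Big)b_l\sum_{j\ne l}\frac{a_j}{b_j}$$

is odd in $b_l$. Hence $\mathcal L(Q)=0$, while $\mathcal L(Y_{uv})=\mathbb E|x_v|>0$.

In dimension two, $\sum_{|\alpha|\le2D}H_\alpha(0)^2=D+1$. The identity $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$ then gives

$$\sum_{|\alpha|\le2D}|\nabla H_\alpha(0)|^2\le4D(D+1).$$

Expand in Hermite polynomials of $x_u$ and apply Cauchy–Schwarz. Every polynomial $F$ of degree at most $2D$ satisfies $|\mathcal L(F)|\le CD(\mathbb EF^2)^{1/2}$. Taking $F=Y_{uv}-Q$ proves the claim.

**Three or more samples.** The triple $(S_{uu},S_{vv},S_{uv})$ has a Lebesgue density. Given $x_u,x_v$, the triples $(S_{uj},S_{vj},S_{jj})$ are independent and have densities. Thus $(s,Y_{uv})$ has a density, and

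$$\varepsilon(D)^2\ge\mathbb E\operatorname{Var}(Y_{uv}\mid s)>0.$$

Since also $\varepsilon(D)\le\sqrt n$, Theorem 4.1 gives $R_K\asymp K^{-1/2}$. ∎

## S:5 Proof of Theorem 4.4

### S:5.1 Lower Bound

Take $B=\lfloor p/(t+2)\rfloor\ge2$ disjoint blocks of $t+2$ consecutive nodes. Each block induces a complete graph minus the edge between its endpoints. Section S:3 and Lemma E give $\varepsilon(D)\asymp D^{-(t-n+1)_+/4}$ for this graph.

Make the blocks independent, and make leftover nodes independent standard normals. Under hypothesis $0$, every block of every task follows $\bar q_0$ from Section S:2.1. Under hypothesis $j$, block $j$ follows $\bar q_1$ instead. Choose

$$\vartheta=c_1\sqrt{\log B/K}\,/\,\varepsilon(D).$$

Each hypothesis has at most one shared edge, and the shared parts are $\vartheta$-separated. By (S.1), every divergence from hypothesis $0$ is at most $Cc_1^2\log B+o(1)$. This is below $(\log B)/10$ for small $c_1$.

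Fano's method (Tsybakov, 2009, Theorem 2.5) now forces an error of at least $\vartheta/2$ with probability bounded away from zero. Finally, $\log B\asymp\log p$. ∎

### S:5.2 Upper Bound

For each $u\le p-t-1$, let $U=\{1,\dots,u\}$, let $T$ be the next $t$ nodes, and let $V$ be the rest. The blocks $\Theta=\Omega_{UV}$ are shared and together cover $\Omega_S$. Each belongs to the set $\mathcal C$ of matrices with at most $k_s$ nonzero entries, all in $[-\kappa,\kappa]$.

**An estimating equation.** Let $\Lambda(z)=1/(1+e^{-2z})$. For one row $y$, put

$$g(y;\Theta')=y_Uy_V^\top\,\Lambda(y_U^\top\Theta'y_V),\qquad g_i(\Theta')=\mathbb E_i[g(y;\Theta')\mid y_T=0],$$

where $\mathbb E_i$ refers to task $i$. The function $e^{-z}\Lambda(z)$ is even. Reflecting $y_U$ therefore shows that $g_i(\Theta)=0$.

With $z=y_U^\top\Theta y_V$ and $z'=y_U^\top\Theta'y_V$, we get

$$\langle\Theta'-\Theta,g_i(\Theta')\rangle=\mathbb E_i[(z'-z)(\Lambda(z')-\Lambda(z))\mid y_T=0]\ge c\|\Theta'-\Theta\|_F^2.\tag{S.4}$$

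For the inequality, the integrand is nonnegative and involves at most $4k_s$ coordinates. On their unit cube, both their density and the relevant values of $\Lambda'$ are bounded below.

**Its sample version.** If $t<n$, set $\Psi(X;\Theta')=g(X^\top a;\Theta')$, where $a=a(X_T)$ is a unit vector orthogonal to the columns of $X_T$. Its mean is exactly $g_i(\Theta')$.

If $t\ge n$, let $\omega^2=4\kappa\log K$. Let $\mathcal K$ be the kernel on $\mathbb R^t$ with Fourier transform $J(|\xi|^2/(2\omega^2))$. Then $\|\mathcal K\|_1\le C$ and $\|\mathcal K\|_\infty\le C\omega^t$. Set

$$\Psi(X;\Theta')=\int\mathcal K(X_T^\top a)\,g(X^\top a;\Theta')\,da.$$

Given $y_U,y_V$, the vector $y_T$ is Gaussian with covariance at least $I/\kappa$. Fourier inversion gives

$$\mathbb E_i\Psi(X;\Theta')=c_i\,g_i(\Theta')+O(1/K)$$

entrywise, where $c_i\asymp1$ is the density of $y_T$ at zero.

Let $\hat\Theta$ minimize $\|K^{-1}\sum_i\Psi(X^{(i)};\Theta')\|_\infty$ over $\mathcal C$. Let $\Delta$ be the largest deviation of this average from its mean, over all $u$, entries and $\Theta'$. In both cases, (S.4) and sparsity give

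$$\|\hat\Theta-\Theta\|_F\le C(\Delta+1/K).$$

**Concentration.** Fix $u$, one entry of $\Psi$, and a support of size at most $k_s$. Consider the mixed derivatives of that entry, of order at most one in each free coordinate of $\Theta'$. All are bounded by

$$C\,A(X_T)(1+\|X_I\|_F)^{2k_s+2},\qquad|I|\le2k_s+2.$$

Here $A=1$ if $t<n$, and $A=\int|\mathcal K(X_T^\top a)|\,da$ otherwise.

The squared polynomial factor times the density of $X_{T\cup I}$ is at most $C$ times an isotropic Gaussian density of variance $2\kappa$. Under that law, unit vectors $a,a'$ at angle $\varphi$ satisfy

$$\mathbb E|\mathcal K(X_T^\top a)\mathcal K(X_T^\top a')|\le C\min(\omega^t,|\sin\varphi|^{-t}).$$

For $2\le n\le t$, integration against $\sin^{n-2}\varphi\,d\varphi$ gives $C\omega^{t-n+1}$. For $n=1$ the same bound is immediate.

In all cases, then, the envelope has second moment at most $v=C(\log K)^{(t-n+1)_+/2}$. Its $L^q$ norm is at most $C(\log K)^{t/2}q^{k_s+1}$.

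For independent centered variables and $q\ge2$, Rosenthal's inequality (Pinelis, 1994) states

$$\Big\|\sum_iZ_i\Big\|_q\le C\sqrt q\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}+Cq\Big(\sum_i\mathbb E|Z_i|^q\Big)^{1/q}.$$

The supremum of a smooth function on a cube is at most a constant times the sum of the $L^1$ norms of the mixed derivatives above, including the function itself. There are at most $p^{2k_s+3}$ choices of $u$, entry and support. Taking $q=4+\log p$ and applying Minkowski's inequality gives

$$\mathbb E\Delta\le C\Big(\sqrt{qv/K}+q^{k_s+2}(\log K)^{t/2}K^{-3/4}\Big).$$

The assumption $\log p\le K^{1/(4k_s+8)}$ makes the second term negligible. ∎
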